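# Betrayal as Bad Luck: Concealable Lotteries against Two-Cloud Collusion with Unbounded Side Deposits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client can verify an outsourced computation by comparing the answers of two clouds, provided they do not collude. Dong, Wang, Aldweesh, McCorry and van Moorsel gave contracts that defeat one specific collusion agreement without calling an arbiter in honest runs. Later work showed that colluders with large deposits can defeat such defenses by retaliating against informers. We give contracts that withstand side contracts with arbitrarily large deposits. We keep the honest client, the two risk-neutral clouds and the unguessable result. We add a concealment assumption: a cloud cannot prove that it has *not* dealt privately with the client, and the client's output and private calls to the arbiter are unobserved.

One cloud's deposit is refunded as a fair lottery ticket that the other cloud can silently cancel. If side contracts use no outside money and relay no messages before delivery, a moderate prize makes both clouds honest in every subgame perfect equilibrium. For arbitrary side contracts with bounded outside money, a large prize makes the error probability arbitrarily small, at an expected cost arbitrarily close to one cloud's wage. Among schemes that never arbitrate honest runs and never pay more in expectation for misbehavior, we show that randomness and concealment are both necessary, and that our error bound is asymptotically optimal up to an explicit constant.

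## KEYWORDS

Verifiable Computing; Smart Contract; Game Theory; Collusion; Retaliation; Lottery

## 1 INTRODUCTION

Replication is the simplest way to check an outsourced computation. The client hires two clouds, accepts their answer if they agree, and otherwise turns to an expensive trusted third party (TTP). The method fails if the clouds agree on a wrong answer and save the cost of computing.

Dong et al. [7] address this with three contracts. The Prisoner's contract rewards a cloud that is right when the other is wrong. The clouds respond with the Colluder's contract, which fines whoever fails to deliver an agreed wrong value. The client responds with the Traitor's contract, which rewards a cloud for reporting the agreement while outwardly obeying it. Their main theorem [7, Theorem 7.4] says that rational clouds then compute honestly, so the TTP stays offline.

**Two Gaps** That theorem gives the colluders one form of contract, but colluders write their own programs. First, they can punish the *consequences* of a report, such as a lost deposit, without knowing who made it. Sheng et al. [18] point out that the Traitor's contract can give the traitor away. Kelkar et al. [9] prove, in their model of smart collusion, that whistleblowing cannot give unconditional security, and their positive result bounds the colluders' deposits. Second, one cloud can pass a result to the other, a move that is absent from the games of [7].

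**Problem Statement** We want contracts that are fixed first and remain effective whatever side contract the clouds write afterwards. The side contract may hold deposits of any size, destroy money, toss coins and talk privately to each cloud. As in [7], honest runs must not involve the TTP, and the clouds must bear the cost of disputes.

**The Idea** We make betrayal look like bad luck. Three observations from economics guide the design.

- An informer is protected if the response to a report is noisy [5]. We refund one cloud's deposit as a fair lottery ticket, and a report silently cancels the ticket. A betrayed cloud then sees exactly what an unlucky cloud sees.
- A penalty triggered by one party's unverifiable word cannot be paid to that party [11]. A lottery winner can hide the prize and pose as a victim. Fines for betrayal must therefore be destroyed.
- Punishing on a noisy signal is costly [1]. If most tickets lose anyway, most fines are destroyed when nobody has betrayed anyone.

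A larger side deposit raises the threat and its expected cost in the same proportion, so it does not help the colluders.

**Contributions** Let $c$ be the cost of computing, $w>c$ the wage, $ch>2c$ the TTP's fee, $d$ the deposit and $K$ the prize. The second cloud is asked to compute with probability $\gamma$. We need $d>ch$, where [7] needs $d>c+ch$. The client's expected outlay never exceeds $(1+\gamma)w$. The following results hold in the model of Section 3, which includes the concealment assumption.

1. **Exact honesty (Theorem 7.3(a)).** Let $\gamma=1$ and let $K$ exceed an explicit threshold. Let the clouds choose among any side contracts that use no outside money and take no messages from them before delivery. In every subgame perfect equilibrium, both clouds compute and deliver the correct result, and the TTP is not called. This extends the conclusion of [7] from the Colluder's contract to a class that includes retaliation with unbounded deposits. A contract in this class breaks the scheme of [7] (Lemma 6.3).

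2. **Arbitrary side contracts (Theorem 7.3(b)).** Let side contracts also relay messages and draw up to $L$ from outsiders. In every subgame perfect equilibrium, the client accepts a wrong result with probability at most
$$\frac{\gamma c+L+\mu\delta}{(1-ch/d)(K-d)-c},$$
provided the denominator is positive. The term $\mu\delta$ comes from a reporting fee and can be made arbitrarily small. The bound does not depend on the side deposits. With small $\gamma$, the client pays about one wage in expectation instead of two.

3. **Limits (Section 6).** Consider any scheme in which honest runs avoid the TTP, honesty is an equilibrium when computing is free, and misbehavior cannot raise the clouds' expected total payment. Collusion succeeds outright if payments are visible or if the honest total is deterministic. For schemes with the same amount of replication and the same spread of payments as ours, the bound in item 2 is optimal up to a factor tending to $d/(d-ch)$ as $K\to\infty$ and $\mu\delta\to0$.

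These gains have a price. Concealment is an assumption that [7] does not make, the client must be able to pay the prize, and an honest cloud bears the risk of a fair lottery.

## 2 PRELIMINARIES

### 2.1 Games and Strategies

Our games have finitely many rounds, imperfect information and bounded payoffs. Messages lie in standard Borel spaces. A **strategy** is a measurable rule that maps a player's view and private random seed to its next action. We write $u_i$ for the expected payoff of cloud $C_i$.

A strategy profile is a **Nash equilibrium** if no player gains by changing its strategy alone. It is **subgame perfect** if it induces a Nash equilibrium in every subgame. Our guarantees hold for all such equilibria, and hence for refinements such as the sequential equilibrium used in [7].

### 2.2 The Theorem of Dong et al.

In the Colluder's contract, the initiator pays a bribe $b$, and each cloud stakes $t$ on delivering a fixed wrong value. In the full game of [7], one cloud may offer this contract. The other may accept or refuse, and may report. Theorem 7.4 of [7] states that if $d>c+ch$, $b<c$ and $t>w-c+2d-ch-b$, then rational play ends with no collusion, no report and two correct results. Their standing assumptions include $w\ge c$ and $ch>2w$. We use this theorem only for comparison.

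## 3 ADVERSARY MODEL AND ASSUMPTIONS

As in [7], the client and the TTP follow their instructions, and contracts are executed faithfully. Each of the two clouds is risk neutral and maximizes its own expected money minus its cost of computing.

We model the result $y=f(x)$ as a draw from a distribution $\pi$ without atoms. This expresses the convention in the games of [7] that the result cannot be guessed. A cloud can privately learn $y$ at any time by paying $c$. The client learns about $y$ only from the clouds and the TTP.

**Fact 3.1 (no guessing).** *Suppose that on an event $O$, a value is produced before any party able to influence it has obtained $y$. Then the probability that $O$ occurs and the value equals $y$ is zero.*

To see this, rerun the game with the same seeds and a fixed dummy in place of $y$. The value produced is independent of $y$, so it almost surely differs from $y$. On $O$ it coincides with the real value.

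We add the following **concealment assumption**.

- The client and a cloud can exchange *hidden* messages and payments, which nobody else can observe or block.
- A cloud may be able to prove that a hidden exchange took place, but it cannot prove that none did. Formally, anything it could say or show without the exchange, it can still say or show after it.
- The client can consult the TTP unobserved. The result that the client finally adopts is not disclosed to the clouds or their contracts.

A payment to a fresh shielded address, arranged over an untappable channel, is the intended example. The assumption resembles those made for receipt-free voting [3]. It excludes, for instance, trusted hardware that monitors all of a cloud's dealings with the client.

In [7], no money comes from outside parties. We allow up to $L\ge0$ of outside money, so their assumption is the case $L=0$.

## 4 MONETARY VARIABLES

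- $c>0$: the cost of computing $y$.
- $ch$: the fee of the TTP.
- $d$: the deposit of each cloud.
- $K$: the lottery prize.
- $w$: the expected wage per computation.
- $\gamma\in(0,1]$: the probability that the second cloud is asked to compute.
- $\delta$: the fee for raising an alarm.

We abbreviate
$$R=d-ch,\qquad W=(1+\gamma)w,\qquad \mu=\frac{K-d}{d},\qquad \lambda=\mu R-c .$$
Throughout, our contracts satisfy
$$w>c,\qquad ch>2c,\qquad K>d>ch,\qquad 0<\delta<R .$$

## 5 THE CHECKER'S CONTRACT AND THE LOTTERY CONTRACT

### 5.1 The Contracts

We call $C_1$ the *worker* and $C_2$ the *checker*. The **Checker's contract** is a sampled form of the Prisoner's contract, and its payments are public. Each cloud first deposits $d$. A missed deadline counts as delivering the symbol $\bot$, which is never correct.

1. The worker delivers $y_1$ privately to the client.
2. The client tosses a public coin $Z$ with $\Pr[Z=1]=\gamma$. If $Z=1$, the checker privately delivers $y_2$.
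3. There is a *public dispute* if $y_1=\bot$, or if $Z=1$ and $y_1\ne y_2$. In that case the client pays the TTP to compute $y$. A cloud is *at fault* if there is a public dispute, it had to deliver, and its value is not $y$. Faults are announced, and the contract is settled as follows.
   - The worker receives $w/\gamma$ if $Z=1$ and it is not at fault. Its deposit always passes to the client.
   - A checker at fault loses its deposit to the client. Otherwise it recovers the deposit. If in addition $Z=1$, it receives $w$, plus a bonus $w+R$ if the worker is at fault.

The **Lottery contract** decides what the worker gets back for its deposit. Its rules are public, but all its messages and payments are hidden.

4. If there was no public dispute, the checker may raise an *alarm* by paying $\delta$. It needs no evidence. The client then pays the TTP to compute $y$, and pays the checker $R$ if $y_1\ne y$.
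5. The client tosses a secret coin $U$ with $\Pr[U=1]=d/K$. It pays the worker $K$ if $U=1$, the worker is not at fault, and there was no alarm. Otherwise it sends the worker nothing.

We refer to these clauses as stages 1 to 5. A *dispute* is a public dispute or an alarm. The client adopts the TTP's result after a dispute, and adopts $y_1$ otherwise. The two quantities of interest are
$$\varepsilon=\Pr[\text{no dispute and }y_1\ne y],\qquad \Delta=\Pr[\text{dispute}].$$
Thus $\varepsilon$ is the probability of adopting a wrong result, and $\Delta$ is the probability of calling the TTP.

An alarm cancels the ticket even when $y_1$ is correct. This lets the worker imitate a betrayed worker without knowing whether its own answer was right. It may not know this if the answer came from the other cloud. The fee $\delta$ makes groundless alarms strictly unprofitable.

### 5.2 The Game and Analysis

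**Game 1** consists of stages 1 to 5, with no side contract and no communication between the clouds. Let $P_i$ be the net payment to $C_i$ under the two contracts. Table 1 lists these payments averaged over $U$, so that a valid ticket is worth $d$.

| $Z$ | Outcome | Worker | Checker | TTP |
|---|---|---|---|---|
| 0 | no dispute | $0$ | $0$ | $0$ |
| 0 | alarm, $y_1=y$ | $-d$ | $-\delta$ | $ch$ |
| 0 | alarm, $y_1\ne y$ | $-d$ | $R-\delta$ | $ch$ |
| 0 | $y_1=\bot$ | $-d$ | $0$ | $ch$ |
| 1 | no dispute | $w/\gamma$ | $w$ | $0$ |
| 1 | alarm, $y_1=y$ | $w/\gamma-d$ | $w-\delta$ | $ch$ |
| 1 | alarm, $y_1\ne y$ | $w/\gamma-d$ | $w+R-\delta$ | $ch$ |
| 1 | only the worker at fault | $-d$ | $2w+R$ | $ch$ |
| 1 | only the checker at fault | $w/\gamma$ | $-d$ | $ch$ |
| 1 | both at fault | $-d$ | $-d$ | $ch$ |

**Table 1: Net payments by the client, averaged over the lottery.**

**Lemma 5.1.** *However the clouds behave, jointly or separately, $\mathbb E[P_1+P_2]+ch\cdot\Delta\le W$.*

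In the *honest profile*, each cloud computes and delivers $y$ when asked, and the checker raises no alarm.

**Theorem 5.2.** *The honest profile is a Nash equilibrium of Game 1. Every Nash equilibrium of Game 1 has $\varepsilon=\Delta=0$ and payoffs $h_1=w-c$ and $h_2=\gamma(w-c)$.*

The lemma says that, in expectation, the clouds pay for all disputes. For the theorem, the bonus makes computing the checker's best choice whenever it is asked. The wage then does the same for the worker, and against an honest worker an alarm only loses $\delta$. The proofs are in Appendix A.1.

## 6 THE COLLUDERS' CONTRACTS

We now define what the colluders may do, and show what they can achieve against a broad class of schemes.

### 6.1 The Contracts

*Definition 6.1.* A **side contract** is a randomized interactive program with the following powers.

- It exchanges private messages with each cloud in finitely many rounds, before, between and after the stages. All communication between the clouds passes through it.
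- It sees $Z$ when that coin is tossed. After stage 3 it learns, at no cost, the delivered values, the faults and $y$ itself.
- It can verify any evidence of a hidden exchange that a cloud chooses to show.
- At the end it imposes net transfers $t_1,t_2$ on the clouds. These are bounded, but the bound may depend on the contract and be arbitrarily large.

It has **budget $L$** if $t_1+t_2\le L$ in every run, and it is **closed** if it has budget 0. It is **sealed** if it takes no message from a cloud until the deliveries are complete.

A closed contract may destroy money. A sealed contract may hand out a common wrong answer or correlated instructions, and may question the clouds afterwards, but it cannot pass a computed result between them in time for delivery. The Colluder's contract is closed and sealed. Adding constants to $t_1$ and $t_2$ does not change the equilibria of a side contract.

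*Definition 6.2.* An **optimistic scheme** is a finite-round protocol among the client, the TTP and two clouds, together with a designated honest profile. It makes net payments with $|P_i|\le\Gamma$ for some $\Gamma$, and each cloud learns its own payment. Let $W_i$ be the honest expectation of $P_i$, and let $W=W_1+W_2$. We require:

- (a) Under the honest profile, almost surely the TTP is not called and the client adopts $y$.
- (b) The honest profile is a Nash equilibrium when computing is free.
- (c) $\mathbb E[P_1+P_2]\le W$ for every joint behavior of the clouds.

Under the honest profile, let $N$ be the expected number of computations, $h_i$ the payoff of $C_i$, and $Q$ the essential supremum of $P_1+P_2$. The **spread** of the scheme is $S=Q-W$.

The scheme of [7] is optimistic with $N=2$ and $S=0$. Conditions (b) and (c) can be read from its Table 5. Our scheme is optimistic by Lemma 5.1 and the proof of Theorem 5.2, with
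$$N=1+\gamma,\qquad S=K-d+w/\gamma-\gamma w. \tag{1}$$

Two side contracts apply to every optimistic scheme. Below, $j$ denotes the cloud other than $i$.

The **Team contract** makes each cloud care about the total payment, by the transfers of Mezzetti [12].

1. Before the scheme starts, it draws $r$ from $\pi$ and sends it to both clouds.
2. After the scheme ends, each cloud reports a number $m_i\in[-\Gamma,\Gamma]$. A missing report counts as $-\Gamma$.
3. If $m_1+m_2\le Q$, then $t_i=m_j-W_j$. Otherwise $t_i=-\Gamma-W_j$.

The **Sharing contract**, with parameter $\eta\in(0,1]$, saves most of the second computation. It uses secret spot checks in the manner of Rahman [16].

1. Before the scheme starts, $C_1$ submits a value. With probability $\eta$, and without the knowledge of $C_1$, the contract also requests a value from $C_2$. A missing submission counts as a fixed default.
2. It then forwards the value of $C_1$ to $C_2$.
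3. If it requested two values and they differ, then $t_1=t_2=-(2\Gamma+c)/\eta$. Otherwise $t_1=t_2=0$.

### 6.2 The Games and Analysis

**Lemma 6.3.** *Fix an optimistic scheme.*

*(i) The Team contract is sealed and has budget $S$. It has a Nash equilibrium in which nobody computes, the TTP is not called, $\varepsilon=1$, $\mathbb E[t_i]=0$ and $u_i=W_i$.*

*(ii) If side contracts can observe $P_1$ and $P_2$, then a closed and sealed contract has such an equilibrium.*

*(iii) The Sharing contract is closed. It has a Nash equilibrium with $\varepsilon=\Delta=0$ and $u_1+u_2=W-(1+\eta)c$.*

**Theorem 6.4.** *Fix an optimistic scheme, $L\ge0$, and $e\in(0,1]$ with*
$$e\,(S-c)<(N-1)c+L .$$
*Then some side contract with budget $L$ has a Nash equilibrium with $\varepsilon=e$, $u_1>h_1$ and $u_2>h_2$.*

By part (i), a closed and sealed contract defeats every optimistic scheme with $S=0$, including that of [7]. So payments must be random. By part (ii), they cannot all be visible. The theorem shows that when $N>1$ and results can be relayed, some positive error is always compatible with both clouds gaining. They can use the savings from sharing to finance an occasional attack. The proofs are in Appendix A.2.

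## 7 THE LOTTERY CONTRACT UNDER COLLUSION

### 7.1 A Sub-game and Analysis

**Game 2** consists of stages 1 to 5 played under a fixed side contract with budget $L$. Let $n_i$ indicate that $C_i$ computes before stage 5. Let $g_i$ be $t_i$ minus the cost of any later computation by $C_i$. Then
$$u_i=\mathbb E[P_i+g_i-c\,n_i].$$
Define the *waste* $B=L-g_1-g_2\ge0$. For a closed contract, this is the money destroyed plus the cost of late computations.

**Lemma 7.1.** *In every Nash equilibrium of Game 2,*
$$\mathbb E[B]\ge\mu\,(R\varepsilon-\delta).$$
*If $\gamma=1$ and the side contract is sealed, then $\mathbb E[B]\ge\mu\,(R-\delta)\,\varepsilon$.*

**Theorem 7.2.** *For every side contract with budget $L$, every Nash equilibrium of Game 2 satisfies*
$$u_1+u_2\le W-c+L+\mu\delta-\lambda\varepsilon-(ch-c)\Delta. \tag{2}$$
*If $\gamma=1$ and the side contract is sealed, then also*
$$u_1+u_2\le 2(w-c)+L-\bigl(\mu(R-\delta)-2c\bigr)\varepsilon-(ch-2c)\Delta. \tag{3}$$

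The lemma rests on two deviations that no side contract can tell apart. In one, the checker raises an alarm and hides it. In the other, the worker wins the prize and hides it. The first must cost the checker at least its expected reward, and the second must not benefit the worker. So the checker's loss must be wasted. The same transcript arises whenever the ticket simply loses, and losing is $\mu$ times as likely as winning. The proofs are in Appendix A.3.

### 7.2 The Full Game and Analysis

**Game 3** begins with the same offer and response as the full game of [7]. Fix any countable *menu* of side contracts, and let either cloud be the leader. The leader offers a contract from the menu or makes no offer. The other cloud accepts or refuses, and the task is then released. The clouds play Game 2 if they have signed a contract, and Game 1 otherwise. The menu may depend on all the client's parameters. The following is our main result.

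**Theorem 7.3.** *Under the assumptions of Sections 3 and 4, the following hold in every subgame perfect equilibrium of Game 3.*

*(a) Suppose $\gamma=1$, every contract on the menu is closed and sealed, and*
$$K>d+\frac{2cd}{d-ch-\delta}.$$
*Then almost surely both clouds compute and deliver $y$, and the TTP is not called.*

*(b) Suppose $\lambda>0$ and every contract on the menu has budget $L$. Then, for any $\gamma\in(0,1]$,*
$$\lambda\varepsilon+(ch-c)\Delta\le\gamma c+L+\mu\delta .$$

*In both cases the client's expected outlay, including the TTP's fees, is at most $(1+\gamma)w$.*

A cloud signs only if it does at least as well as in Game 1. Theorem 7.2 limits how much error the two can then afford. Part (b) covers even equilibria in which the clouds spend all their gains on causing errors. Without outside money they have almost no reason to do so.

**Corollary 7.4.** *Consider a Nash equilibrium of a closed side contract with $\lambda\varepsilon+(ch-c)\Delta>\mu\delta$. Both clouds are strictly better off in some Nash equilibrium of another closed side contract with $\varepsilon=\Delta=0$.*

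For fixed $K$, the client can make $\mu\delta$ as small as it likes. The proofs are in Appendix A.4.

## 8 COST AND OPTIMALITY

**Financial Cost** Fix $c,w,ch,d,L$ and a target $\eta\in(0,1]$. Set $\gamma=\eta/2$. Choose $K$ so that $\lambda\ge c+L/\eta$, and then choose $\delta$ so that $\mu\delta\le\gamma c$. Theorem 7.3(b) gives $\varepsilon\le\eta$ at an expected outlay below $(1+\eta)w$. If $L=0$, it also gives $\Delta\le\eta$. The deposit $d$ need not grow with $1/\eta$ or with $L$.

Table 2 takes $c=1$, $w=1.1$, $ch=3$, $d=5$, $\delta=10^{-4}$ and $L=0$.

| Scheme | Side contracts allowed | Expected outlay | Worst equilibrium error |
|---|---|---|---|
| Dong et al. | the Colluder's contract | $2.2$ | $0$ |
| Dong et al. | closed and sealed | $2.2$ | $1$ |
| Ours, $\gamma=1$, $K=11$ | closed and sealed | $2.2$ | $0$ |
| Ours, $\gamma=0.1$, $K=505$ | all closed | $\le1.21$ | $<0.00056$ |

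**Table 2: A numerical comparison. The last row also has $\Delta\le0.055$.**

These outlays are expectations. The largest net payout in an honest run is $K-d+w/\gamma+w$.

**Optimality** Suppose $\lambda>0$, so that $S>c$ in (1). Consider any optimistic scheme with the same $N$ and $S$ as ours. By Theorem 6.4, the supremum of its error over equilibria that both clouds prefer to honest play is at least
$$\min\left\{1,\ \frac{\gamma c+L}{K-d+w/\gamma-\gamma w-c}\right\}.$$
By (2), the same supremum for our scheme is at most
$$\frac{\gamma c+L+\mu\delta}{(1-ch/d)(K-d)-c}.$$
Keep the other parameters fixed, and let $K\to\infty$ and $\mu\delta\to0$. The ratio of the upper bound to the lower bound tends to $d/(d-ch)$.

**Outside Money** The budget $L$ bounds what outsiders pay in any single run, and it includes fairly priced insurance. This is unavoidable. By Lemma 6.3(i), an outsider willing to risk $S$ can underwrite an attack on any optimistic scheme at zero expected cost. Such an outsider is a budget breaker in the sense of Holmström [8]. The prize must therefore be large compared with the outside money, though not with the clouds' own stakes.

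## 9 RELATED WORK

**Game theory and verifiable computation** Belenkiy et al. [2] study fines and bounties for outsourced computation. Nix and Kantarcioglu [13] and Pham et al. [15] use random replication. If the TTP may be called in honest runs, randomly auditing a single cloud already gives correct incentives and raises no question of collusion. The difficulty here and in [7] comes from forbidding such audits. From [7] we take the setting, the bonus for the correct cloud, and the idea of a secret report by a cloud that outwardly keeps its agreement.

**Whistleblowing and retaliation** The closest later work is that of Kelkar et al. [9], who introduce smart collusion in threshold cryptography. They show that unconditional security is impossible in their model, and give a protocol that resists collusion deposits up to a bounded multiple of its own. Parts (i) and (ii) of Lemma 6.3 are negative results in the same spirit. Our positive results do not contradict theirs, because we rely on concealable random payments and on having two colluders. Sheng et al. [18] analyze whistleblowing against specified forms of collusion, including the sharing of results. Liu et al. [10] protect informers by anonymity. Chung and Liu-Zhang [6] use a collateralized coordination contract to attack slashing. We know of no earlier optimistic scheme whose guarantee is independent of both the code and the deposits of the side contract.

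**Randomness against collusion** Ortner and Chassang [14] and von Negenborn and Pollrich [19] use private random incentives to create asymmetric information that obstructs collusive bargaining. In our game the clouds bargain with symmetric information, and the randomness comes afterwards, to make enforcement expensive. Chassang and Padró i Miquel [5] show that garbling the response to a report protects informers from committed retaliation. Lemma 7.1 combines this idea with two others: the need to destroy money under private evaluation, as in MacLeod [11], and the likelihood-ratio cost of punishment of Abreu, Milgrom and Pearce [1]. Payment by lottery ticket appears in Rivest [17], for a different purpose. Our contribution is the cancellable ticket, the resulting bound for all side contracts, and the nearly matching lower bound.

## 10 CONCLUSION AND FUTURE WORK

With an honest client, concealable payments and bounded outside money, two risk-neutral clouds cannot make cheating pay by posting larger side deposits. Closed and sealed side contracts cause no error at all. For general side contracts, the error decreases in inverse proportion to the prize, which is the best possible rate for optimistic schemes with a given amount of replication.

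Several questions remain. We trust the client to run the lottery, and removing that trust would require a proof of fairness that the worker cannot pass on. Risk-averse clouds would demand a premium for the ticket. With three clouds, one could collect the fines of the other two, so our argument does not extend directly. The factor $d/(d-ch)$ between our bounds is open, and we have not implemented the contracts.

## A ANALYSIS OF GAMES

### A.1 Analysis of Game 1

#### Proof of Lemma 5.1

The row of Table 1 is determined before stage 5, and $U$ is independent of it. Since $R+ch=d$ and $w/\gamma\ge w$, the three entries of every row sum to at most $(w/\gamma+w)Z$. This quantity has expectation $W$. □

#### Proof of Theorem 5.2

*Step 1: the checker when asked.* Fix any strategy of the worker, and put $G=w+(w+R)\mathbf 1[y_1\ne y]$. Suppose $Z=1$.

- If $y_2=y$, then $P_2\le G$, with equality when there is no alarm.
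- If $y_2\ne y$ and $y_1=y$, then $P_2=-d\le G-w$.
- If $y_2\ne y$ and $y_1\ne y$, then $P_2\le w+R=G-w$.

Modify any strategy of the checker as follows. On seeing $Z=1$, it computes unless it has already done so, delivers $y$, and raises no alarm. In runs where the original strategy delivered $y$, it had almost surely computed, by Fact 3.1, so the change loses nothing. In the other runs with $Z=1$, the change gains at least $w-c>0$. Hence in equilibrium the checker almost surely delivers $y$ when asked. Its view at that point does not depend on the worker's actions, so this remains true if the worker deviates.

*Step 2: the worker.* Fix a checker that almost surely delivers $y$ when asked. Consider a strategy of the worker with $\alpha=\Pr[y_1=y]$. Its expected cost of computing is at least $c\alpha$, by Fact 3.1. Its expected wage is $w\alpha$, since $Z$ is independent of $(y_1,y)$. (Paying a large reward after a rare check is familiar from the theory of audits [4].)

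The ticket is valid only if the worker is not at fault. In that case there is no public dispute, and the checker has the same view as against an honest worker. It therefore makes the same decision about the alarm. So the honest worker's ticket is valid whenever this strategy's ticket is. Switching to honesty gains at least $(w-c)(1-\alpha)$. Thus honesty is a best response, and $\alpha=1$ in every equilibrium.

*Step 3: alarms.* Against a worker with $\alpha=1$, Table 1 and Fact 3.1 give
$$u_2\le(w-c)\Pr[Z=1,\ y_2=y]-\delta\Pr[\text{alarm}].$$
Honesty earns $\gamma(w-c)$. So it is a best response, and every best response almost surely raises no alarm. It follows that $\varepsilon=\Delta=0$, $u_1=w-c$ and $u_2=\gamma(w-c)$.

Steps 2 and 3 also show that the honest profile is an equilibrium. They remain valid with $c=0$, which gives Definition 6.2(b). □

### A.2 Analysis of the Colluders' Contracts

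#### Proof of Lemma 6.3

(i) If $m_1+m_2\le Q$, then $t_1+t_2\le Q-W=S$. Otherwise $t_1+t_2=-2\Gamma-W\le S$. The contract takes no message until the scheme has ended, so it is sealed.

Let each cloud follow its honest strategy, using $r$ instead of computing, and report $m_i=P_i$. The client learns about $y$ only from the clouds and the TTP. By Definition 6.2(a), the run therefore almost surely coincides with an honest run whose true result is $r$. So the TTP is not called, the client adopts $r\ne y$, and $m_1+m_2\le Q$. Also $\mathbb E[P_i]=W_i$, whence $\mathbb E[t_i]=0$ and $u_i=W_i$.

Suppose $C_i$ deviates. The other cloud still reports truthfully, so $t_i\le P_j-W_j$ in both cases of clause 3. By Definition 6.2(c), the deviation earns at most $\mathbb E[P_i+P_j]-W_j\le W_i$.

(ii) Hand out $r$ as before, and set $t_i=\tfrac12(P_j-P_i)+\tfrac12(W_i-W_j)$. The transfers sum to zero. Any strategy earns $C_i$ at most $\tfrac12\mathbb E[P_1+P_2]+\tfrac12(W_i-W_j)\le W_i$. Equality holds when both clouds follow their honest strategies with $r$.

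(iii) Let each cloud compute and submit $y$ when the contract requests a value. Both then follow their honest strategies, using the value of $C_1$ instead of computing again. This gives $\varepsilon=\Delta=0$, $u_1=W_1-c$ and $u_2=W_2-\eta c$.

Suppose $C_1$ deviates and submits a wrong value with probability $\beta$. Its expected cost of computing is at least $c(1-\beta)$, by Fact 3.1. Its expected fine is $(2\Gamma+c)\beta$. Now consider the scheme alone, with free computing. There $C_1$ can simulate the deviation whenever it would submit $y$, and play honestly otherwise. By Definition 6.2(b), this yields an expected payment of at most $W_1$. The two runs differ with probability at most $\beta$, so the deviation has $\mathbb E[P_1]\le W_1+2\Gamma\beta$. Its payoff is at most
$$W_1+2\Gamma\beta-c(1-\beta)-(2\Gamma+c)\beta=W_1-c .$$

Suppose $C_2$ deviates, and let $\beta$ be the probability that it is asked and submits a wrong value. Its expected cost of computing is at least $c(\eta-\beta)$, and its expected fine is at least $c\beta$. Within the scheme $C_1$ behaves honestly, and the conduct of $C_2$ can be simulated when computing is free. So $\mathbb E[P_2]\le W_2$ by Definition 6.2(b), and the payoff is at most $W_2-\eta c$. □

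#### Proof of Theorem 6.4

Make the Team contract closed by subtracting $S/2$ from each transfer. Build a contract that first tosses a coin and announces it to both clouds. With probability $e$ it runs the closed Team contract, and otherwise it runs the Sharing contract. Playing the equilibrium of Lemma 6.3 in each branch is a Nash equilibrium with $\varepsilon=e$.

Add to the transfers two constants whose sum is $L$. The contract now has budget $L$, and
$$u_1+u_2=W-c+L-e(S-c)-(1-e)\eta c .$$
By hypothesis this exceeds $W-Nc=h_1+h_2$ when $\eta$ is small. Choose the two constants so that the excess is divided equally. □

### A.3 Analysis of Game 2

#### Proof of Lemma 7.1

Let $\sigma=(\sigma_1,\sigma_2)$ be a Nash equilibrium, and let $p=d/K$.

*The trigger event.* For the first claim, let $H$ be the event that there is no public dispute. Both clouds observe $H$.

For the second claim, let $H$ be the event that there is no public dispute and $y_1\ne y$. Here $\gamma=1$, so $y_1=y_2$ whenever there is no public dispute. The side contract is sealed, so neither cloud can influence the other's delivery. By Fact 3.1, almost surely $y_i=y$ exactly when $C_i$ computed and then delivered the value it computed. Each cloud can therefore recognize $H$ from its own view, outside a null set. We may ignore that set, because payoffs are bounded and the deviations below do not change play before stage 4.

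In both cases, $H$ is determined by the end of stage 3 and contains the event that the client adopts a wrong result. Put
$$\nu=\Pr[H\text{ and no alarm}].$$
Then $\nu\le1$ in the first case and $\nu=\varepsilon$ in the second.

*Two deviations.* The concealment assumption makes both of the following strategies feasible.

- $\tau_1$: Follow $\sigma_1$. If $H$ occurs and the prize arrives, keep it, and continue as $\sigma_1$ would after receiving nothing.
- $\tau_2$: Follow $\sigma_2$. If $H$ occurs and $\sigma_2$ raises no alarm, raise one, keep any reward, and continue as $\sigma_2$ would after raising none.

*Coupling.* Let $\omega$ consist of $y$, $Z$ and the seeds of the clouds and the side contract. It is independent of $U$, and it determines whether $H$ occurs. For $k\in\{0,1\}$, let $g_i^k(\omega)$ and $B^k(\omega)$ be the values of $g_i$ and $B$ under $\sigma$ when $U=k$.

Run $\sigma$, $(\tau_1,\sigma_2)$ and $(\sigma_1,\tau_2)$ with the same $(\omega,U)$. Outside $H$, the three runs coincide. On $H$, we claim that in either deviating run the side contract and the rules $\sigma_1,\sigma_2$ receive exactly the inputs that they receive under $\sigma$ with $U=0$.

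Under $\tau_1$, this holds because $U$ affects only the prize, which is withheld from $\sigma_1$. Under $\tau_2$, there is an alarm on $H$, so no prize is paid. If $\sigma_2$ did not call for that alarm, then the alarm and its reward are withheld from $\sigma_2$. The call to the TTP and the client's output are unobserved. This proves the claim.

Hence the two deviating runs have the *same* values
$$g_i'=\begin{cases}g_i^0&\text{on }H,\\ g_i^U&\text{outside }H,\end{cases}\qquad i=1,2,$$
and they have the same $n_1,n_2$ as $\sigma$.

*Equilibrium conditions.* The deviation $\tau_1$ leaves $P_1$ unchanged, so
$$\mathbb E[g_1'-g_1]\le0 .$$
The deviation $\tau_2$ adds $R\,\mathbf 1[y_1\ne y]-\delta$ to $P_2$ when $H$ occurs and $\sigma_2$ raises no alarm. Otherwise it leaves $P_2$ unchanged. So
$$R\varepsilon-\delta\nu+\mathbb E[g_2'-g_2]\le0 .$$
Add these inequalities, and use the independence of $U$ and $\omega$:
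$$R\varepsilon-\delta\nu\;\le\;\mathbb E\bigl[\mathbf 1_H\,(B^0-B^U)\bigr]\;=\;p\,\mathbb E\bigl[\mathbf 1_H\,(B^0-B^1)\bigr]\;\le\;p\,\mathbb E[B^0].$$
The last step uses $B^0,B^1\ge0$. For the same reason, $\mathbb E[B]\ge(1-p)\,\mathbb E[B^0]$. Since $(1-p)/p=\mu$, we obtain
$$\mathbb E[B]\ge\mu\,(R\varepsilon-\delta\nu).$$
Substituting $\nu\le1$ or $\nu=\varepsilon$ gives the two claims. □

#### Proof of Theorem 7.2

By the definition of $B$ and Lemma 5.1,
$$u_1+u_2\le W-ch\cdot\Delta+L-\mathbb E[B]-c\,\mathbb E[n_1+n_2]. \tag{4}$$
With probability $1-\varepsilon-\Delta$, there is no dispute and $y_1=y$. The side contract is given $y$ only after stage 3. So by Fact 3.1, almost surely on this event some cloud computed before $y_1$ was delivered. Thus $\mathbb E[n_1+n_2]\ge1-\varepsilon-\Delta$. Substituting this and the first bound of Lemma 7.1 into (4) gives (2).

Now let $\gamma=1$, and let the side contract be sealed. On the same event we have $y_1=y_2=y$, and Fact 3.1 applies to each cloud separately. Thus $\mathbb E[n_1+n_2]\ge2(1-\varepsilon-\Delta)$. Substituting this, $W=2w$ and the second bound of Lemma 7.1 into (4) gives (3). □

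### A.4 Analysis of Game 3

#### Proof of Theorem 7.3

The task is released after the negotiation, so each outcome of the negotiation starts a subgame. A subgame perfect equilibrium induces a Nash equilibrium in each of them. By Theorem 5.2, every subgame without a signed contract has payoffs $(h_1,h_2)$ and $\varepsilon=\Delta=0$.

Consider a contract that is signed with positive probability, and let $u_1,u_2$ be the payoffs in its subgame. The responding cloud could refuse, so its payoff there is at least its honest payoff. Let the leader be $C_\ell$, and let $q>0$ be the probability that its offer is accepted. The offer earns $q\,u_\ell+(1-q)h_\ell$, while making no offer earns $h_\ell$. So $u_\ell\ge h_\ell$ as well. Therefore
$$u_1+u_2\ge h_1+h_2=W-(1+\gamma)c. \tag{5}$$

(a) The condition on $K$ is equivalent to $\mu(R-\delta)>2c$. With $\gamma=1$ and $L=0$, inequalities (3) and (5) give
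$$\bigl(\mu(R-\delta)-2c\bigr)\varepsilon+(ch-2c)\Delta\le0 .$$
Both coefficients are positive, so $\varepsilon=\Delta=0$ in this subgame. Hence almost surely $y_1=y_2=y$ and the TTP is not called. By Fact 3.1, both clouds computed. The same conclusions hold when no contract is signed.

(b) Inequalities (2) and (5) give the stated bound in the subgame of every contract that is signed with positive probability. The bound holds trivially when none is signed. It is linear in $(\varepsilon,\Delta)$, so averaging proves it for Game 3.

The bound on the client's outlay is Lemma 5.1. □

#### Proof of Corollary 7.4

By (2) with $L=0$, the given equilibrium has $u_1+u_2<W-c$. For small $\eta$, the equilibrium of Lemma 6.3(iii) has a larger total payoff and has $\varepsilon=\Delta=0$. Add to its transfers constants with sum zero that divide the gain equally. The contract remains closed, and both clouds are strictly better off. □
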